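# Slow Sampling for Locally Strongly Rayleigh Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Jegelka and Sra gave a fast mixing chain for strongly Rayleigh measures, a subclass of the log-submodular measures. This note asks how far their hypothesis can be relaxed. If it is imposed only on conditional laws of $r$ of the $N$ coordinates, the worst-case relaxation time is $\exp(\Theta(N^2/r))$ for $4\le r\le N/2500$, and polynomial for $r>N/2+1$. For $r\log r\le N/10^4$, every sampler needs exponentially many evaluations of the measure. The examples come from a new criterion for real stability.

## 1 Introduction

Repulsion between the items of a random subset of $V=\{1,\dots,N\}$ can be formalized in several ways. One of the weakest is *log-submodularity*,
$$\pi(S)\pi(T)\ge \pi(S\cup T)\pi(S\cap T),$$
which allows measures that are hard to sample. One of the strongest is the *strongly Rayleigh (SR)* property [5]. Li, Jegelka and Sra [14] singled out the SR measures within the log-submodular class and showed that a chain of additions, deletions and exchanges samples all of them efficiently.

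A natural hierarchy joins the two classes. Call a strictly positive measure *$r$-locally SR* if the conditional law of any $r$ coordinates, given all the others, is SR. Three examples show the range of this definition.

**Log-submodular measures.** A polynomial $a+bz_1+cz_2+dz_1z_2$ with positive coefficients is stable exactly when $bc\ge ad$. So $r=2$ gives the positive log-submodular measures.

**Strongly Rayleigh measures.** The case $r=N$ gives the positive SR measures, including Determinantal Point Processes of full support.

**Dense repulsive Ising models.** The measure $\pi(S)\propto\exp\big(\sum_{i\in S}h_i-\sum_{\{i,j\}\subseteq S}J_{ij}\big)$ is $r$-locally SR whenever $|J_{ij}-2|\le 1/(200r)$ for all pairs. This follows from Lemma 1 below.

The chain of [14] changes at most two coordinates per step, and the related exchange property of valuated matroids can be checked on four coordinates at a time [15]. One might therefore hope that a small $r$ suffices for fast mixing.

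**Contributions.** We show that $r$ must be a constant fraction of $N$.

- For $r\le N/2500$, some $r$-locally SR measure forces $\exp(\Omega(N^2/r))$ steps on every chain that changes at most $N/5$ coordinates per step (Theorem 1).
- For $r\log r\le N/10^4$, no algorithm can sample with $e^{N/200}$ evaluations (Theorem 2).
- Conversely, the chain of [14] has relaxation time $\exp(O(N^2/r))$ for all $r\ge4$, and $O(N^2/\delta)$ for $r\ge(1/2+\delta)N+1$ (Theorem 4).

The main tool is Theorem 3, which describes an explicit neighborhood of the elementary symmetric polynomials consisting of stable polynomials. In particular, every Ising model on $n$ binary variables with couplings $|J_{ij}|\le 1/(100n)$, of arbitrary signs, is SR after conditioning on the cardinality.

## 2 Sampling from Locally Strongly Rayleigh Distributions

A polynomial is *stable* if it has no zero whose coordinates all have positive imaginary part. A measure $\pi$ is SR if $\sum_S\pi(S)z^S$ is stable, where $z^S=\prod_{i\in S}z_i$. A *face* of dimension $|W|$ is a family $\{T\cup A:A\subseteq W\}$ with $T\cap W=\emptyset$. Thus a positive measure is $r$-locally SR if it is SR conditioned on each face of dimension $r$.

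We use the following facts from [5]. Substituting real numbers for some variables of a stable polynomial gives a stable polynomial or zero. SR measures are log-submodular and pairwise negatively correlated. They are closed under conditioning on a face, under marginalization, and under *symmetric homogenization*. The last operation adds a copy $V'$ of $V$ and forms
$$\pi_{sh}(X)=\pi(X\cap V)\binom{N}{|X\cap V|}^{-1},\qquad X\subseteq V\cup V',\ |X|=N.$$

**Markov Chain Sampling.** The exchange chain for $\pi_{sh}$ proposes each exchange with probability $1/(2N^2)$ and accepts it by the Metropolis rule. The chain of [14], which we call the *projection chain*, is its image under $X\mapsto X\cap V$. From a set $S$ of size $k$ it moves to $S'$ with probability
$$\frac1{2N^2}\min\Big\{a,\ b\,\frac{\pi(S')}{\pi(S)}\Big\},\qquad
(a,b)=\begin{cases}(N-k,\ k+1)&\text{for an addition,}\\ (k,\ N-k+1)&\text{for a deletion,}\\ (1,1)&\text{for an exchange.}\end{cases}\tag{2.1}$$
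(The deletion step in [14] is printed with the acceptance factor $k/(N-k+1)$. The projection, and detailed balance, give its reciprocal.)

Let $\tau_{S_0}(\varepsilon)$ be the number of steps needed to come within total variation distance $\varepsilon$ of $\pi$ from $S_0$. Let $t_{\rm rel}$ be the relaxation time, that is, the inverse spectral gap. The projection chain is lazy and reversible, so
$$\tau_{S_0}(\varepsilon)\le\Big\lceil t_{\rm rel}\log\frac1{\varepsilon\,\pi(S_0)}\Big\rceil.\tag{2.2}$$

**Existing results.** The analysis in [14] rests on the result of Anari, Oveis Gharan and Rezaei [4] for homogeneous SR measures. Hermon and Salez [10] extended it to measures with the stochastic covering property and improved the dependence on $\pi(S_0)$. Their Theorem 3, applied to Metropolis rates, shows that every SR measure $\mu$ and every function $f$ satisfy
$$\operatorname{Var}_\mu f\le\mathcal E_\mu(f):=\sum_{\{S,S'\}}\min\{\mu(S),\mu(S')\}\,(f(S)-f(S'))^2.\tag{2.3}$$
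The sum runs over unordered pairs that differ by an addition, deletion or exchange. Fast samplers are also known for homogeneous measures with a log-concave generating polynomial [2, 3]. These hypotheses place no limit on the number of coordinates examined together.

At the other end, Gotovos, Hassani and Krause [9] prove fast mixing for log-submodular measures under additional assumptions. Without such assumptions the class contains the antiferromagnetic Ising models, which are intractable [12]. It also contains the exponentials of the hard submodular functions of Feige, Mirrokni and Vondrák [8]. These results concern $r=2$. For instance, an antiferromagnet on a graph with an induced three-vertex path is not even $3$-locally SR, since the ends of the path are positively correlated given the coordinates outside it. We know of no earlier lower bound for $r$ growing with $N$.

### 2.1 Lower bounds for locally SR measures

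The first bound covers all local chains, including nonreversible ones and those with informed proposals.

**Theorem 1.** *Let $2\le r\le N/2500$. There is an $r$-locally SR measure $\pi$ with a mode $S_0$ such that every Markov chain that preserves $\pi$ and changes at most $N/5$ coordinates per step satisfies*
$$\tau_{S_0}(1/4)\ge\tfrac14\exp\Big(\frac{N^2}{4000\,r}\Big).$$

At the price of a logarithmic factor in $r$, locality can be dropped.

**Theorem 2.** *Let $r\ge2$ and $r\log r\le N/10^4$. Consider a randomized algorithm that makes at most $e^{N/200}$ adaptive queries for exact values $\pi(S)$ and outputs a set. There is an $r$-locally SR measure $\pi$, with $\max_S\log(1/\pi(S))=O(N^2)$, for which the law of the output is at total variation distance at least $0.99$ from $\pi$.*

Both examples are mean-field models. The difficulty is to certify stability on faces of dimension proportional to $N$. For a set function $H$, put $\partial_iH(S)=H(S\cup\{i\})-H(S\setminus\{i\})$ and $\partial_A=\prod_{i\in A}\partial_i$. We prove the following criterion in Section 2.2.

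**Theorem 3.** *Let $|U|=n\ge2$, and let $H:2^U\to\mathbb R$ satisfy*
$$\|\partial_AH\|_\infty\le\frac{d!}{(100n)^d}\qquad\text{whenever }|A|=d+1\ge2.$$
*Then $\sum_{|S|=k}e^{H(S)}z^S$ is stable for every $0\le k\le n$.*

To obtain positive measures from this criterion, we run the shadow construction of [5, 14] backwards. For the rest of this subsection, set
$$\beta=\frac1{200r},\qquad m=\lfloor N/2\rfloor.$$

**Lemma 1.** *Let $2\le r\le N$, and let $H:2^V\to\mathbb R$ satisfy $\|\partial_AH\|_\infty\le d!\,\beta^d$ whenever $2\le|A|=d+1\le r$. Then the measure*
$$\pi(S)\propto w(S):=\exp\big(H(S)-(|S|-m)^2\big)$$
*is $r$-locally SR.*

*Proof.* Fix a face $\{T\cup A:A\subseteq W\}$ with $|W|=r$, and put $\gamma_k=e^{-(|T|+k-m)^2}$. Then $\gamma_k^2=e^2\gamma_{k-1}\gamma_{k+1}$. A polynomial with positive coefficients satisfying $\gamma_k^2>4\gamma_{k-1}\gamma_{k+1}$ has only real roots [13]. Hence
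$$\sum_{k=0}^r\gamma_kt^k=\gamma_r\prod_{j=1}^r(t+\lambda_j)$$
with all $\lambda_j>0$. In terms of elementary symmetric polynomials, $\gamma_k=\gamma_re_{r-k}(\lambda)$.

Add a set $W'$ of $r$ shadow elements and define $\widetilde H(X)=H(T\cup(X\cap W))$ for $X\subseteq W\cup W'$. We have $\partial_A\widetilde H=0$ unless $A\subseteq W$, so Theorem 3 applies with $n=2r$ and $k=r$. Substituting $\lambda_1,\dots,\lambda_r$ for the shadow variables shows that
$$\sum_{A\subseteq W}e^{H(T\cup A)}\,e_{r-|A|}(\lambda)\,z^A=\gamma_r^{-1}\sum_{A\subseteq W}w(T\cup A)\,z^A$$
is stable. ∎

We apply the lemma to $H(S)=\phi(\sigma(S))$, where $\sigma(S)=\sum_{i\in S}\sigma_i$ and $|\sigma_i|\le1$. Iterated differences are bounded by the corresponding derivatives. It therefore suffices that $\phi\in C^r(\mathbb R)$ and
$$\|\phi^{(d+1)}\|_\infty\le d!\,\beta^d\qquad(1\le d<r).\tag{2.4}$$

*Proof of Theorem 1.* Take disjoint $m$-sets $B_+$ and $B_-$. Let $\sigma_i=\pm1$ on $B_\pm$, and $\sigma_i=0$ on the remaining element if there is one. The function $\phi(t)=\beta t^2/2$ satisfies (2.4). The set $S_0=B_+$ is a mode of the resulting measure, with $w(S_0)=e^{\beta m^2/2}$.

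Let $\Gamma=\{S:|\sigma(S)|\le m/4\}$. Using $m\ge0.49N$ and $r\le N/2500$, we get
$$\frac{\pi(\Gamma)}{\pi(S_0)}\le 2^N\exp\Big(-\frac{15}{32}\beta m^2\Big)\le\exp\Big(-\frac{N^2}{4000\,r}\Big)=:p.$$
By stationarity, a chain started at $S_0$ lies in $\Gamma$ at any given time with probability at most $\pi(\Gamma)/\pi(S_0)\le p$. One step changes $\sigma(S)$ by at most $N/5\le m/2$, so the chain cannot reach $\{\sigma\le0\}$ without visiting $\Gamma$. Thus $\Pr(\sigma(S_t)\le0)\le tp$. By symmetry $\pi(\sigma\le0)\ge1/2$, and so $\tau_{S_0}(1/4)\ge1/(4p)$. ∎

For Theorem 2 we hide the partition, as in [8], by making $\phi$ vanish on the typical range of $\sigma(S)$. We control its derivatives by the classical method of repeated averaging [11, Section 1.3].

*Proof of Theorem 2.* Let $\xi_1,\dots,\xi_r$ be independent, with $\xi_j$ uniform on $[0,2/(j\beta)]$. Let $\psi\in C^{r-1}(\mathbb R)$ be the distribution function of $N/8+\sum_j\xi_j$. Since
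$$\sum_j\xi_j\le400r(1+\log r)\le N/8,$$
we have $\psi=0$ on $(-\infty,N/8]$ and $\psi=1$ on $[N/4,\infty)$.

Averaging a function $g$ over an interval of length $u$ and then differentiating gives $(g(t)-g(t-u))/u$. This multiplies the sup norm by at most $2/u$. Applying this to $\xi_1,\dots,\xi_j$ gives $\|\psi^{(j)}\|_\infty\le j!\,\beta^j$ for $j<r$.

Define $\phi$ by $\phi''=\beta\psi$ and $\phi=0$ on $(-\infty,N/8]$. Then (2.4) holds, and
$$\phi(m)\ge\tfrac12\beta(m-N/4)^2\ge\frac{N^2}{6500\,r}\ge N.$$
For an $m$-set $B$, let $\sigma_B$ equal $1$ on $B$ and $-1$ elsewhere, and let $\pi_B$ be the measure given by Lemma 1. Its log-weights are $O(N^2)$ in absolute value, and its normalizing constant $Z$ does not depend on $B$. On $F_B=\{S:\sigma_B(S)\le N/8\}$ it agrees with the function
$$q(S)=e^{-(|S|-m)^2}/Z.$$
Since $\pi_B(B)\ge e^N/Z$, we have $\pi_B(F_B)\le(2/e)^N$.

Run the algorithm with answers from $q$, allowing at most $Q\le e^{N/200}$ queries. If this run has no output, assign it the output $\emptyset$. Now draw $B$ uniformly and independently of the run. By Hoeffding's inequality for sampling without replacement, any fixed set lies outside $F_B$ with probability at most $e^{-N/128}$. So all queries and the output lie in $F_B$ with probability at least $1-(Q+1)e^{-N/128}$.

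On this event, the run with answers from $\pi_B$ and the same random choices is identical. Hence, for some $B$, the total variation error is at least
$$1-(Q+1)e^{-N/128}-(2/e)^N.$$
This exceeds $0.99$ because $N>10^4$. ∎

### 2.2 A stability criterion for weak interactions

Write $Z_k$ for the polynomial in Theorem 3. We show that $\operatorname{Im}(Z_k\overline{Z_{k-1}})>0$ whenever all variables lie in the upper half-plane. For $H=0$, this quantity is a positive combination of the same quantities on smaller ground sets and of squared moduli. An interaction adds error terms to this identity. To absorb them, we prove bounds for a whole ball of reweightings at once, in a norm for which each additional coordinate gains a factor of order $1/n$.

*Proof of Theorem 3.* Subtracting a modular function from $H$ only rescales the variables by positive constants. We may therefore assume $\partial_iH(\emptyset)=0$ for all $i$. The bound on second differences then gives $\|\partial_iH\|_\infty\le1/100$.

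**The norm.** Put $L=4(n+1)\le6n$. For $g:2^U\to\mathbb R$, define
$$|g|_d=\max_{|A|=d}\|\partial_Ag\|_\infty,\qquad\|g\|=\sum_{d=0}^n\frac{L^d}{d!}\,|g|_d.$$
For $S\cap A=\emptyset$, the product rule reads
$$\partial_A(gh)(S)=\sum_{B\subseteq A}\partial_Bg(S)\,\partial_{A\setminus B}h(S\cup B).$$
It implies $\|gh\|\le\|g\|\|h\|$. The function $g^{+i}(S)=g(S\cup\{i\})$ satisfies $\|g^{+i}\|\le\|g\|$. The hypothesis gives
$$\|\partial_iH\|\le0.01+\sum_{d\ge1}0.06^d<\log1.1,$$
so the functions $\rho_i=e^{\partial_iH}$ satisfy
$$\|\rho_i-1\|\le0.1.\tag{2.5}$$

We also need two expansions. Let $R_t$ contain each element of $U$ independently with probability $t$. Differentiating $\mathbb E\,g(S\cap R_t)$ in $t$ and integrating gives
$$g(S)=g(\emptyset)+\sum_{i\in S}g_i(S),\qquad g_i(S)=\int_0^1\mathbb E\,(\partial_ig)(S\cap R_t)\,dt.\tag{2.6}$$
The operator $\partial_A$ annihilates the function $S\mapsto(\partial_ig)(S\cap R_t)$ unless $A\subseteq R_t$, an event of probability $t^{|A|}$. Thus $|g_i|_d\le|g|_{d+1}/(d+1)$, where $|g|_{n+1}=0$, and therefore
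$$L\|g_i\|\le\|g\|-|g(\emptyset)|.\tag{2.7}$$
For $W\subseteq U$, the substitution $S\mapsto S\triangle W$ preserves the norm. It turns (2.6) and (2.7) into
$$h(S)=h(W)+\sum_{i\in W\setminus S}\tilde h_i(S)\quad(S\subseteq W),\qquad L\|\tilde h_i\|\le\|h\|-|h(W)|.\tag{2.8}$$

**The induction.** Fix $z$ with all $y_i=\operatorname{Im}z_i>0$, and write $[u,v]=\operatorname{Im}(u\bar v)$. This form is real bilinear and antisymmetric. For $W\subseteq U$ and $k\in\mathbb Z$, define
$$Z_k^W(g)=\sum_{S\subseteq W,\ |S|=k}g(S)e^{H(S)}z^S,$$
$$\Phi_k^W=[Z_k^W(1),Z_{k-1}^W(1)],\qquad M_k^W=\max_{\|g\|\le1}|Z_k^W(g)|.$$
Note that $\Phi_k^W=0$ unless $1\le k\le|W|$. We abbreviate $W\setminus\{i\}$ to $W-i$.

**Claim 1.** *For all $W$ and $k$, and all $g,h$ of norm at most $1$:*

1. *$\Phi_k^W>0$ if $1\le k\le|W|$;*
2. *$\sum_{i\in W}y_i\,(M_{k-1}^{W-i})^2\le(|W|+1)\,\Phi_k^W$;*
3. *$\big|[Z_k^W(g),Z_{k-1}^W(h)]\big|\le\Phi_k^W$;*
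4. *$\big|[Z_k^W(g),Z_k^W(h)]\big|\le(\Phi_k^W\Phi_{k+1}^W)^{1/2}$.*

Part 1 with $W=U$ proves the theorem, the case $k=0$ being trivial. We prove the claim by induction on $|W|$. For $W=\emptyset$, every $Z_k^W(g)$ is real and the claim is immediate.

Now let $W\ne\emptyset$, and drop the superscript $W$. For $i\in W$, put
$$a_{ik}=\Phi_k^{W-i},\qquad b_{ik}=|z_i|^2\Phi_{k-1}^{W-i},\qquad c_{ik}=y_i(M_{k-1}^{W-i})^2,$$
$$t_{ik}=a_{ik}+b_{ik}+2c_{ik},\qquad T_k=\sum_{i\in W}t_{ik}.$$
These numbers are nonnegative by induction. Split $Z_k(g)$ into the terms that omit $i$ and those that include it:
$$O_k^i(g)=Z_k^{W-i}(g),\qquad I_k^i(g)=z_iZ_{k-1}^{W-i}(g^{+i}\rho_i).$$
By (2.5), $\|g^{+i}\rho_i\|\le1.1\|g\|$. We also have
$$[z_iu,z_iv]=|z_i|^2[u,v],\qquad[z_iu,v]=(\operatorname{Re}z_i)[u,v]+y_i\operatorname{Re}(u\bar v).$$
Parts 3 and 4 for $W-i$ therefore give, for $\|g\|,\|h\|\le1$,
$$\begin{aligned}
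|[O_k^i(g),O_{k-1}^i(h)]|&\le a_{ik},\\
|[I_k^i(g),I_{k-1}^i(h)]|&\le1.21\,b_{ik},\\
|[I_k^i(g),O_{k-1}^i(h)]|&\le1.1\big(\sqrt{a_{ik}b_{ik}}+c_{ik}\big)\le0.55\,t_{ik},
\end{aligned}\tag{2.9}$$
and
$$\begin{aligned}
|[I_k^i(g),O_k^i(h)]|&\le1.1\big(\sqrt{a_{ik}b_{i,k+1}}+\sqrt{c_{ik}c_{i,k+1}}\big),\\
|[I_k^i(g),I_k^i(h)]|&\le1.21\sqrt{b_{ik}b_{i,k+1}}.
\end{aligned}\tag{2.10}$$

*Parts 1 and 2.* Counting occurrences of each monomial gives
$$\sum_iI_k^i(1)=kZ_k(1),\qquad\sum_iO_{k-1}^i(1)=(|W|-k+1)Z_{k-1}(1).$$
Summing $[I_k^i(1),Z_{k-1}(1)]+[Z_k(1),O_{k-1}^i(1)]$ over $i$, we obtain
$$(|W|+1)\Phi_k=\sum_{i\in W}\Big([O_k^i(1),O_{k-1}^i(1)]+[I_k^i(1),I_{k-1}^i(1)]+2[I_k^i(1),O_{k-1}^i(1)]\Big).\tag{2.11}$$
The first bracket equals $a_{ik}$. In the other two, write $\rho_i=1+(\rho_i-1)$ and bound the error terms as in (2.9), using (2.5). With $c_{ik}^0=y_i|Z_{k-1}^{W-i}(1)|^2$, this gives
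$$[I_k^i(1),I_{k-1}^i(1)]\ge0.79\,b_{ik},\qquad[I_k^i(1),O_{k-1}^i(1)]\ge c_{ik}^0-0.05\,t_{ik}.$$

It remains to compare $c_{ik}^0$ with $c_{ik}$. Apply (2.6) and (2.7) inside $Z_{k-1}^{W-i}(g)$. For $\|g\|\le1$, its modulus is then at most a convex combination of the two terms below, so
$$M_{k-1}^{W-i}\le\max\Big\{|Z_{k-1}^{W-i}(1)|,\ \frac{1.1}{L}\sum_{j\in W-i}|z_j|\,M_{k-2}^{W-i-j}\Big\}.$$
Square, apply Cauchy–Schwarz, multiply by $y_i$ and sum over $i$. Part 2 for each $W-j$ then yields
$$\begin{aligned}
\sum_ic_{ik}&\le\sum_ic_{ik}^0+\frac{1.21\,n}{L^2}\sum_{j\in W}|z_j|^2\sum_{i\in W-j}y_i(M_{k-2}^{W-j-i})^2\\
&\le\sum_ic_{ik}^0+\frac{1.21\,n^2}{L^2}\sum_jb_{jk}\ \le\ \sum_ic_{ik}^0+0.08\sum_jb_{jk}.
\end{aligned}$$
Substituting these estimates into (2.11) gives
$$(|W|+1)\Phi_k\ge\sum_i\big(a_{ik}+0.63\,b_{ik}+2c_{ik}-0.1\,t_{ik}\big)\ge\tfrac12T_k.$$
This proves part 2. If $1\le k\le|W|$, then $M_{k-1}^{W-i}>0$, as one sees by taking $g$ supported on a single $(k-1)$-subset of $W-i$. So part 1 follows. We have also shown that, for all $k$,
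$$2T_k\le L\,\Phi_k.\tag{2.12}$$

*Part 3.* By (2.9), both $|[I_k^i(g),Z_{k-1}(h)]|$ and $|[Z_k(g),O_{k-1}^i(h)]|$ are at most $2t_{ik}\|g\|\|h\|$. The expansions (2.6) and (2.8) read
$$Z_k(g)=g(\emptyset)Z_k(1)+\sum_iI_k^i(g_i),\qquad Z_{k-1}(h)=h(W)Z_{k-1}(1)+\sum_iO_{k-1}^i(\tilde h_i).$$
The second expansion and (2.12) give
$$|[Z_k(1),Z_{k-1}(h)]|\le|h(W)|\,\Phi_k+(1-|h(W)|)\frac{2T_k}{L}\le\Phi_k.$$
The first then gives
$$|[Z_k(g),Z_{k-1}(h)]|\le|g(\emptyset)|\,\Phi_k+(1-|g(\emptyset)|)\frac{2T_k}{L}\le\Phi_k.$$

*Part 4.* Put $\Psi=(\Phi_k\Phi_{k+1})^{1/2}$. By (2.10), Cauchy–Schwarz and $1.21\sqrt2<2$,
$$|[I_k^i(g),Z_k(h)]|\le2\sqrt{t_{ik}t_{i,k+1}}\,\|g\|\|h\|.$$
Moreover $\sum_i2\sqrt{t_{ik}t_{i,k+1}}\le2\sqrt{T_kT_{k+1}}\le L\Psi$ by (2.12). Expanding $Z_k(g)$ as before, we get
$$|[Z_k(g),Z_k(h)]|\le|g(\emptyset)|\,\big|[Z_k(1),Z_k(h)]\big|+(1-|g(\emptyset)|)\,\Psi.$$
For $h=1$ the bracket on the right vanishes, so part 4 holds when $h=1$. By antisymmetry, $|[Z_k(1),Z_k(h)]|\le\Psi$ whenever $\|h\|\le1$. The same inequality now gives part 4 in general. This proves the claim and the theorem. ∎

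### 2.3 Upper bounds for the projection chain

Both the exponent and the range of $r$ in Theorem 1 are optimal up to constants.

**Theorem 4.** *Let $\pi$ be $r$-locally SR, with $r\le N$. The projection chain satisfies*

*(a) $t_{\rm rel}\le\exp(32N^2/r)$ if $r\ge4$;*

*(b) $t_{\rm rel}\le2N^2\,\dfrac{r-2}{2r-N-2}$ if $2r>N+2$.*

A mode has probability at least $2^{-N}$. So (2.2), Theorem 1 and part (a) show that the worst-case relaxation time is $\exp(\Theta(N^2/r))$ for $4\le r\le N/2500$. At $r=N$, part (b) recovers the factor $2N^2$ of [14].

Part (a) adapts the proof of Murota's local exchange theorem [15], moving blocks of about $r/4$ elements in place of single elements. Part (b) uses Oppenheim's trickle-down argument [16] and the variance recursion from the theory of spectral independence [1, 6, 7]. We include both calculations.

*Proof of (a).* Let $\nu=\pi_{sh}$. On any face of dimension at most $r$ and positive mass, the conditional law of $\nu$ is SR. To see this, first condition on the fixed coordinates in $V$. The result is the symmetric homogenization of an SR measure on $2^V$. Then condition on the fixed coordinates in $V'$.

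Let $Y$ be a mode of $\nu$, and put $b=\lfloor r/4\rfloor$ and $\ell=\lceil N/b\rceil$. Take an $N$-set $X$ and a set $A\subseteq Y\setminus X$ with $|A|\le b$. Let $X^A$ maximize $\nu$ among the sets $(X\cup A)\setminus R$ with $R\subseteq X\setminus Y$ and $|R|=|A|$.

**Claim 2.** *$\nu(X^A)\ge32^{-N}\nu(X)$.*

To prove the claim, take $A'\subseteq Y\setminus(X\cup A)$ with $|A'|\le b$, and put $X'=X^{A'}$ and $X''=(X')^A$. Consider the face through $X$ with free coordinates $A\cup A'\cup(X\setminus X'')$. Its dimension is at most $4b\le r$.

Let $q(E)$ be the $\nu$-mass of the sets in this face that meet $A\cup A'$ in $E$. Up to normalization, $q$ is a marginal of an SR measure, so it is log-submodular. Each $q(E)$ has at most $4^b$ terms. Hence
$$\nu(X)\nu(X'')=q(\emptyset)\,q(A\cup A')\le q(A)\,q(A')\le16^b\,\nu(X^A)\,\nu(X').$$
Thus replacing $X$ by $X'$ multiplies the ratio $\nu(X^A)/\nu(X)$ by at most $16^b$. After at most $\ell$ such replacements we have $Y\setminus X=A$. Then $X^A=Y$, and the ratio is at least $1$. Since $b\ell\le5N/4$, the claim follows.

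By Claim 2, every $X$ is joined to $Y$ by at most $\ell$ block moves, through sets of mass at least $32^{-N\ell}\nu(X)$. Two consecutive sets $X_j,X_{j+1}$ lie in a face $F$ of dimension at most $2b$. Applying (2.3) on $F$ gives
$$\min\{\nu(X_j),\nu(X_{j+1})\}\,(f(X_j)-f(X_{j+1}))^2\le2\nu(F)\operatorname{Var}_{\nu(\cdot\mid F)}f\le2\,\mathcal E_\nu(f).$$
By Cauchy–Schwarz along each path,
$$\operatorname{Var}_\nu f\le\sum_X\nu(X)(f(X)-f(Y))^2\le2\ell^2\,4^N\,32^{N\ell}\,\mathcal E_\nu(f).$$
For functions of $X\cap V$, the Dirichlet form of the projection chain is $\mathcal E_\nu(f)/(2N^2)$. Since $\ell\le\min\{N,8N/r\}$, we conclude that
$$t_{\rm rel}\le4N^4\,4^N\,32^{8N^2/r}\le\exp(32N^2/r).\qquad∎$$

*Proof of (b).* On a given face, let $\xi_i$ be the standardized indicators of the free coordinates, and let $C$ be their correlation matrix. Let $\eta_d$ be the largest eigenvalue of $C$, maximized over faces of dimension $d$.

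In dimension $r$ we have $C=I-G$ with $G$ entrywise nonnegative. Since $C\succeq0$, the largest eigenvalue of $G$ is at most $1$. By Perron–Frobenius, its smallest is at least $-1$. Hence $\eta_r\le2$.

Now take a face of dimension $d>r$ attaining $\eta=\eta_d$, with unit eigenvector $u$. Positivity of $\pi$ implies $\eta<d$. The function $g=\sum_iu_i\xi_i$ has variance $\eta$, and $\mathbb E[g\mid\xi_j]=\eta u_j\xi_j$. Conditioning on each coordinate in turn gives
$$\eta(d-\eta)=\sum_j\mathbb E\operatorname{Var}(g\mid\xi_j)\le\eta_{d-1}\sum_j\sum_{i\ne j}u_i^2(1-C_{ij}^2)\le\eta_{d-1}\Big(d-1-\frac{(\eta-1)^2}{d-1}\Big).$$
The last step applies Cauchy–Schwarz to $\sum_{i\ne j}C_{ij}u_i=(\eta-1)u_j$. Cancelling the factor $d-\eta$ and rearranging yields
$$\frac{1-1/\eta_d}{d-1}\le\frac{1-1/\eta_{d-1}}{d-2}.$$
Together with $\eta_r\le2$, this gives $\eta_d\le2(r-1)/(2r-1-d)$ for $r\le d\le N$.

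For an arbitrary $f$, let $v_d$ be the average of $\mathbb E_\pi\operatorname{Var}(f(S)\mid S\setminus W)$ over all $d$-sets $W$. On a face of dimension $d$,
$$\frac1d\sum_j\mathbb E\operatorname{Var}(f\mid\xi_j)=\operatorname{Var}f-\frac1d\sum_j\operatorname{Cov}(f,\xi_j)^2\ge\Big(1-\frac{\eta_d}d\Big)\operatorname{Var}f.$$
Averaging over faces, we get
$$v_{d-1}\ge\frac{(d-1)(2r-2-d)}{d\,(2r-1-d)}\,v_d\qquad(r<d\le N).$$
The factors are positive and telescope, so
$$v_r\ge\frac rN\cdot\frac{2r-N-2}{r-2}\operatorname{Var}_\pi f.$$

Finally, apply (2.3) on the faces of dimension $r$. The coordinates changed by any given move lie in a uniform $r$-set with probability at most $r/N$, so $v_r\le(r/N)\,\mathcal E_\pi(f)$. By (2.1), the Dirichlet form of the projection chain is at least $\mathcal E_\pi(f)/(2N^2)$. Combining these inequalities proves (b). ∎

**Remarks.** The scale $1/n$ for pair interactions in Theorem 3 is optimal. Take $n=2k\ge4$ and $H(S)=J\cdot\mathbf 1\{1,2\in S\}$. Negative correlation of the first two coordinates on $k$-sets requires $e^J\le(k/(k-1))^2$, and hence $J\le4/(n-2)$.

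We have not optimized the constants. The transition to polynomial relaxation time lies between $r=N/2500$ and $r=N/2+2$, and we do not determine its exact location. We also leave open the query complexity of general samplers for $N/\log N\ll r\le N/2$.
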